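\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\tV}{\widetilde{V}}

\title{Tropical Rank and the Complexity of\\ Lipschitz Multistage Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tropical Dynamic Programming approximates the value functions of a multistage stochastic program by min-plus or max-plus combinations of prescribed basic functions. We determine which sets of basic functions lift the curse of dimensionality when the value functions are min-plus combinations of them and cost is measured in one-stage problems solved.

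The answer depends on one invariant: the tropical rank $r$ of the basic functions, with a margin of order $\varepsilon/T$. For Lipschitz basic functions in dimension $n$, an $\varepsilon$-optimal policy over $T$ stages can be found from $r^2\,\mathrm{poly}(n,T,1/\varepsilon)$ simulated trajectories, up to logarithmic factors. No convexity, coverage or stability under the Bellman operator is needed. Conversely, every algorithm must solve $\Omega(r/\ln r)$ one-stage problems, even with exact expectations and freely chosen trial points.

The algorithm replaces valid lower approximations by quantiles. We also give a deterministic version for risk-averse problems, and a lower bound for every choice of basis functions in linear approximate dynamic programming.
\end{abstract}

\section{Introduction}

We consider a decision maker who steers a system over $T$ stages and learns the noise of each stage just before choosing her control. She faces the Multistage Stochastic Program (MSP)
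\begin{equation}\label{MSP}
\min\ \E\Big[\sum_{t=0}^{T-1}c_t^{\mathbf W_{t+1}}(\mathbf X_t,\mathbf U_t)+\psi(\mathbf X_T)\Big],
\qquad \mathbf X_0=x_0,\quad \mathbf X_{t+1}=f_t^{\mathbf W_{t+1}}(\mathbf X_t,\mathbf U_t),
\end{equation}
where the control $\mathbf U_t\in\mathcal U_t^{\mathbf W_{t+1}}(\mathbf X_t)$ is a function of $\mathbf W_1,\dots,\mathbf W_{t+1}$.

\begin{assumption}\label{noise}
The noises $\mathbf W_1,\dots,\mathbf W_T$ are independent and take finitely many values.
\end{assumption}

The size of the supports will appear in none of our bounds. The pointwise and average Bellman operators are
\[
\mathcal B_t^w\phi(x)=\min_{u\in\mathcal U_t^w(x)}\big(c_t^w(x,u)+\phi(f_t^w(x,u))\big),
\qquad \B_t\phi(x)=\E\big[\mathcal B_t^{\mathbf W_{t+1}}\phi(x)\big].
\]
They preserve order and commute with the addition of constants. The value functions are given by $V_T=\psi$ and $V_t=\B_tV_{t+1}$, and the value of \eqref{MSP} is $V_0(x_0)$.

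To avoid computing $V_t$ on a grid, Stochastic Dual Dynamic Programming \cite{PP} uses maxima of affine cuts. Akian, Chancelier and Tran \cite{ACT} abstracted this into Tropical Dynamic Programming (TDP). There, upper and lower approximations are min-plus and max-plus combinations of \emph{basic functions} chosen by the user, and they are refined along the problem-child trajectory of \cite{BDZ}. They proposed TDP as a tropical counterpart of approximation by linear combinations, and proved asymptotic convergence without a rate. This leaves open the question behind all such methods: \emph{for which basic functions does it help to know that they represent the value functions?}

The known complexity bounds for such schemes \cite{FL,Lan,Lec,ZS} count balls covering the state space. They are of order $(LT/\varepsilon)^n$, up to factors polynomial in $T$ and $1/\varepsilon$, for Lipschitz constant $L$ and dimension $n$. They do not reward a good choice of basic functions. Max-plus methods come with approximation error estimates \cite{AGL,GMQ}, which do not say how hard it is to find a good approximation.

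The question has also been studied in reinforcement learning. For linear combinations, representing the optimal value function is not enough in general \cite{WAS}. Positive results assume more: deterministic dynamics \cite{WV}, a small set of core states \cite{SS}, conditions that tie the approximation class to the Bellman operator \cite{JLM}, or piecewise constant functions \cite{DVZ}. A combinatorial characterization is known for classes of \emph{policies} when any state can be sampled, and it fails when only trajectories are available \cite{JLRSS}.

We answer the question for min-plus combinations. Let $r_\eta$ be the largest number of basic functions that can be shifted by constants so that each lies, at some point, at least $\eta$ below all the others. This is the tropical rank of \cite{DSS} with a margin. Our contributions are as follows.
\begin{enumerate}
\item We introduce Quantile Tropical Dynamic Programming (QTDP), which gives up the validity of lower approximations (Section~\ref{sec:algo}).
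\item We prove that, for every set of Lipschitz basic functions, the number of one-stage problems needed to reach accuracy $\varepsilon$ lies between
\[
r_{60\varepsilon/T}\qquad\text{and}\qquad r_{\varepsilon/(60T)}^2\,n^2\,T^5\,\varepsilon^{-3},
\]
up to logarithmic factors (Section~\ref{sec:complexity}). The upper bound uses only simulated trajectories, and the lower bound holds for all algorithms. We also obtain sure bounds from problem-child trajectories.
\item We estimate the rank of several families, some of which have polynomial rank in any dimension. We show that for linear combinations, whatever the basis functions, following trajectories has a cost exponential in the intrinsic dimension of the feature set (Section~\ref{sec:examples}).
\end{enumerate}
These are bounds on oracle calls. The internal computations of QTDP are exponential in general, although a simple efficient scheme exists for finitely many basic functions (Section~\ref{sec:finite}). For the class of all Lipschitz functions the rank is a packing number, and the bounds cited above are better than our quadratic one.

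\section{Quantile Tropical Dynamic Programming on Lipschitz MSP}\label{sec:algo}

\subsection{Lipschitz MSP and one-stage oracles}

\begin{assumption}[Compactness and normalization]\label{compact}
The states lie in a compact set $X\subset\R^n$ of diameter $D$. Each set $\mathcal U_t^w(x)$ is nonempty and compact, and $c_t^w(x,\cdot)$ and $f_t^w(x,\cdot)$ are continuous on it, with values in $[-1,1]$ and $X$ respectively. The function $\psi:X\to[-1,1]$ is continuous.
\end{assumption}

Both assumptions hold throughout. After rescaling, they cover the Lipschitz MSP of \cite{ACT} with a common state set, and the hard instances built below are Lipschitz MSP in that sense. Distances between functions are taken in the supremum norm on $X$.

An algorithm knows $X$, $x_0$, $T$, $\psi$ and the basic functions. It learns about the other data by submitting triples $(t,x,\phi)$, where $\phi:X\to\R$ is continuous.
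\begin{itemize}
\item A \emph{sampled call} draws $w$ from the law of $\mathbf W_{t+1}$. It returns a minimizer in $\mathcal B_t^w\phi(x)$, chosen by a fixed rule, with its cost and next state.
\item An \emph{exact call} returns this information for every $w$, with the probability of $w$.
\end{itemize}
The \emph{greedy policy} of a sequence $(\phi_t)$ plays at time $t$ the minimizer in $\mathcal B_t^w\phi_{t+1}(x)$. Simulating one of its trajectories takes $T$ sampled calls.

\subsection{The tropical rank of a set of basic functions}

Let $\F$ be a nonempty set of $L$-Lipschitz functions on $X$, the \emph{basic functions}. Denote by $\K$ the set of their \emph{min-plus combinations}
\[
\min_{1\le i\le m}(b_i+\lambda_i),\qquad m\ge1,\quad b_i\in\F,\quad \lambda_i\in\R,
\]
and by $\K_1$ the set of those with values in $[-1,1]$. An MSP is \emph{$\delta$-represented by $\F$} if each of $V_0,\dots,V_{T-1}$ is within $\delta$ of an element of $\K_1$. The number $m$ of terms is not bounded, and $\B_t$ need not map $\K$ into itself.

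\begin{definition}[Tropical rank with margin]\label{def:rank}
Let $\eta>0$. Functions $g_1,\dots,g_r$ are \emph{$\eta$-independent} if there are points $z_1,\dots,z_r\in X$ such that
\begin{equation}\label{indep}
g_j(z_i)\ge g_i(z_i)+\eta\qquad\text{for all } j\ne i .
\end{equation}
The rank $r_\eta(\F)$ is the largest size of an $\eta$-independent family of functions $b_i+\lambda_i$, with $b_i\in\F$ and $\lambda_i\in\R$.
\end{definition}

Adding \eqref{indep} for $(i,j)$ and for $(j,i)$ gives
\begin{equation}\label{pair}
(g_j-g_i)(z_i)-(g_j-g_i)(z_j)\ge2\eta .
\end{equation}
Hence $L\|z_i-z_j\|\ge\eta$, and the rank is finite. As $\eta\downarrow0$ one recovers the tropical rank \cite{DSS} of the kernel $(b,x)\mapsto b(x)$. The margin is akin to the inner radius of tropical polyhedra \cite{AGQS}. In learning theory, $r_\eta$ would be a one-sided, real-valued form of the star number \cite{HY}.

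\begin{lemma}[Combinations do not increase the rank]\label{lem:cone}
We have $r_\eta(\K)=r_\eta(\F)$.
\end{lemma}
\begin{proof}
Let $g_1,\dots,g_r\in\K$ satisfy \eqref{indep}. Replace each $g_i$ by a term $b+\lambda$ of its defining minimum that is active at $z_i$. This keeps $g_i(z_i)$ and does not decrease $g_i$ elsewhere, so \eqref{indep} persists. The reverse inequality holds because $\F\subset\K$.
\end{proof}

The rank also controls metric entropy. Recall that a set of functions \emph{$\gamma$-shatters} $z_1,\dots,z_d$ if there are levels $s_i$ such that, for every $I\subset\{1,\dots,d\}$, one of the functions is at most $s_i-\gamma$ at $z_i$ for $i\in I$ and at least $s_i+\gamma$ at $z_i$ for $i\notin I$. We use the following theorem of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}; see also \cite[Theorem 12.8]{AB}.
\begin{quote}
\emph{There is a universal constant $C$ such that, for $0<\gamma\le1/2$ and $d\ge1$, a set of functions from an $m$-point set to $[-1,1]$ that $\gamma$-shatters no $d+1$ points is covered by at most $\exp(Cd\ln^2(m/\gamma))$ balls of radius $4\gamma$ in the supremum norm.}
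\end{quote}
From now on we write $\Lambda=\ln\big((2+LD)/\eta\big)$, and constants in $O(\cdot)$ are universal.

\begin{lemma}[Small nets]\label{lem:net}
Let $\eta\le1$ and $\mathcal A\subset\K_1$. There is a finite set $\G\subset\mathcal A$ with $\ln|\G|=O\big(r_\eta(\F)\,n^2\Lambda^2\big)$ such that every element of $\mathcal A$ is within $6\eta$ of an element of $\G$.
\end{lemma}
\begin{proof}
Let $Z$ be a maximal $\eta/L$-separated subset of $X$, so that $|Z|\le(1+2LD/\eta)^n$. If $\mathcal A$ $(\eta/2)$-shatters $z_1,\dots,z_d$, the functions associated with the singletons $I=\{i\}$ are $\eta$-independent. Thus $d\le r_\eta(\F)$ by Lemma~\ref{lem:cone}. By the theorem above, the restrictions to $Z$ of the elements of $\mathcal A$ are covered by the stated number of balls of radius $2\eta$. Pick one element of $\mathcal A$ for each ball that contains such a restriction. Every element of $\mathcal A$ is within $4\eta$ of a chosen one on $Z$, hence within $6\eta$ on $X$.
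\end{proof}

\subsection{Quantile approximations}

A \emph{candidate} is a sequence $\varphi=(\varphi_0,\dots,\varphi_T)$, where $\varphi_0:X\to[-1,1]$ is continuous, $\varphi_t\in\K_1$ for $0<t<T$, and $\varphi_T=\psi$. For $\kappa\ge0$, it is a \emph{$\kappa$-supersolution} if
\[
\B_t\varphi_{t+1}\le\varphi_t+\kappa\qquad\text{for all } t<T .
\]
The upper approximations of TDP satisfy these inequalities with $\kappa=0$. A candidate within $\delta$ of the value functions satisfies them with $\kappa=2\delta$.

Suppose that one member of a finite set of candidates equals the value functions. Their pointwise minimum is then a valid lower approximation. However, a violated Bellman inequality for this minimum may refute a single candidate. We use a low quantile instead, so that each value is supported by many candidates. At each stage we also set aside the candidates that fall well below the quantile somewhere. The rank will bound their weight.

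\begin{algorithm}[H]
\caption{Quantile approximations}\label{alg:quantile}
\begin{algorithmic}
\REQUIRE A finite set $\C$ of candidates, a probability $\mu$ on $\C$ with positive weights, $p>0$ and $\eta>0$.
\ENSURE Functions $\tV_0,\dots,\tV_T$ and sets $\C_1\subset\dots\subset\C_T$.
\STATE Set $\tV_T:=\psi$ and $\C_T:=\C$.
\FOR{$t$ from $T-1$ to $0$}
\STATE For $x\in X$, set $\tV_t(x):=\min\big\{v\in\R : \mu\{\varphi\in\C_{t+1}:\varphi_t(x)\le v\}\ge p\big\}$.
\STATE If $t\ge1$, set $\C_t:=\{\varphi\in\C_{t+1}:\varphi_t\ge\tV_t-\eta\text{ on }X\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{supporters} of $\tV_t$ at $x$ are the members of
\[
S_t(x):=\{\varphi\in\C_{t+1}:\varphi_t(x)\le\tV_t(x)\}.
\]
The analysis rests on a standard weighted form of Tur\'an's bound.

\begin{lemma}\label{lem:graph}
Let $\mu$ give positive weights to the elements of a finite set $E$. Suppose that each $u\in E$ belongs to a set $N(u)\subset E$ with $\mu(N(u))\le p$. Then there is $I\subset E$ with $|I|\ge\mu(E)/(2p)$ such that $v\notin N(u)$ for all distinct $u,v\in I$.
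\end{lemma}
\begin{proof}
For every nonempty $E'\subset E$,
\[
\sum_{v\in E'}\mu(v)\,\mu\{u\in E':v\in N(u)\}=\sum_{u\in E'}\mu(u)\,\mu(N(u)\cap E')\le p\,\mu(E').
\]
So some $v\in E'$ has $\mu\{u\in E':v\in N(u)\}\le p$. Put $v$ in $I$, and delete from $E'$ these elements $u$ together with $N(v)$. This deletes $v$, and a total weight of at most $2p$. Start from $E'=E$ and repeat until nothing is left.
\end{proof}

\begin{proposition}[Properties of quantile approximations]\label{prop:quantile}
Let $r\ge r_\eta(\F)$ and $p\le1/(4rT)$. Algorithm~\ref{alg:quantile} returns continuous functions with values in $[-1,1]$, and the following hold.
\begin{enumerate}
\item[(a)] $\mu(\C_t)\ge1-2pr(T-t)$ for $1\le t\le T$.
\item[(b)] $\mu(S_t(x))\ge p$ for all $t<T$ and $x\in X$.
\item[(c)] If $S_t(x)$ contains a $\kappa$-supersolution, then $\B_t\tV_{t+1}(x)\le\tV_t(x)+\eta+\kappa$.
\end{enumerate}
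\end{proposition}
\begin{proof}
We prove (a) by backward induction, the case $t=T$ being clear. Suppose that it holds at $t+1$. Then $\mu(\C_{t+1})\ge1/2\ge p$, so $\tV_t$ is well defined and (b) holds at $t$. The quantile $\tV_t(x)$ is one of the numbers $\varphi_t(x)$ and is a nonexpansive function of them. Hence $\tV_t$ is continuous with values in $[-1,1]$. By minimality,
\begin{equation}\label{strict}
\mu\{\varphi\in\C_{t+1}:\varphi_t(x)<\tV_t(x)\}<p\qquad\text{for all }x\in X .
\end{equation}

Let $t\ge1$ and $E=\C_{t+1}\setminus\C_t$. For each $\varphi\in E$, choose $z_\varphi$ with $\varphi_t(z_\varphi)<\tV_t(z_\varphi)-\eta$, and set
\[
N(\varphi)=\{\varphi'\in E:\varphi'_t(z_\varphi)<\tV_t(z_\varphi)\}.
\]
This set contains $\varphi$ and has weight at most $p$ by \eqref{strict}. Let $I$ be given by Lemma~\ref{lem:graph}. For distinct $\varphi,\varphi'\in I$,
\[
\varphi'_t(z_\varphi)\ge\tV_t(z_\varphi)>\varphi_t(z_\varphi)+\eta .
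\]
The functions $\varphi_t$, $\varphi\in I$, are therefore $\eta$-independent, and $|I|\le r$ by Lemma~\ref{lem:cone}. Thus $\mu(E)\le2pr$, which gives (a) at $t$.

For (c), let $\varphi\in S_t(x)$ be a $\kappa$-supersolution. As $\varphi\in\C_{t+1}$, we have $\tV_{t+1}\le\varphi_{t+1}+\eta$ on the whole of $X$. Therefore
\[
\B_t\tV_{t+1}(x)\le\B_t\varphi_{t+1}(x)+\eta\le\varphi_t(x)+\eta+\kappa\le\tV_t(x)+\eta+\kappa .\qedhere
\]
\end{proof}

The same level $p$ serves at every stage, and the weights set aside add up over time. This is why nothing below is exponential in $T$.

\subsection{Quantile Tropical Dynamic Programming}

QTDP simulates the greedy policy of the quantile approximations and charges each observed Bellman residual to the supporters at the current state. The update is that of exponential weights with abstaining experts \cite{FSSW}. The first term of the loss favors low initial values, as in \cite{Zh}.

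\begin{algorithm}[H]
\caption{Quantile Tropical Dynamic Programming (QTDP)}\label{alg:QTDP}
\begin{algorithmic}
\REQUIRE A finite set $\C$ of candidates and parameters $\eta,\kappa,p,\beta,K$.
\ENSURE A policy and an estimate $\widehat v$ of $V_0(x_0)$.
\STATE Let $\mu^1$ be uniform on $\C$.
\FOR{$k$ from $1$ to $K$}
\STATE \emph{Backward phase.} Run Algorithm~\ref{alg:quantile} with $\mu=\mu^k$.
\STATE \emph{Forward phase.} Simulate the greedy policy $\pi^k$ of $(\tV_t)$, with fresh noises. Record the states $x_0,\dots,x_T$, the stage costs $c_0,\dots,c_{T-1}$, and
\[
C^k:=\sum_{t<T}c_t+\psi(x_T),\qquad \rho_t:=c_t+\tV_{t+1}(x_{t+1})-\tV_t(x_t).
\]
\STATE \emph{Update.} Let $\mu^{k+1}(\varphi)$ be proportional to $\mu^k(\varphi)\exp(-\beta\ell^k(\varphi))$, where
\[
\ell^k(\varphi):=p\,\varphi_0(x_0)+\sum_{t<T}\frac{p\,\mathbf 1\{\varphi\in S_t(x_t)\}}{\mu^k(S_t(x_t))}\,(\rho_t-\eta-\kappa).
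\]
\ENDFOR
\STATE Return one of $\pi^1,\dots,\pi^K$, drawn uniformly, and $\widehat v:=\frac1K\sum_kC^k$.
\end{algorithmic}
\end{algorithm}

\section{Complexity of MSP in terms of the tropical rank}\label{sec:complexity}

\subsection{Upper bound along simulated trajectories}

Let $J^k$ be the expected cost of the policy $\pi^k$, and let $\bar J=\frac1K\sum_kJ^k$. Then $\E\bar J$ is the expected cost of the returned policy.

\begin{proposition}[QTDP competes with every supersolution]\label{prop:regret}
Let $r\ge r_\eta(\F)$, $H\ge\ln|\C|$, $\eta+\kappa\le1$ and $0<\xi\le1$. Run QTDP with
\[
p=\frac{\xi}{4rT},\qquad\beta=\frac{\xi}{25T^2},\qquad K\ge\frac{100\,rHT^3}{\xi^3}.
\]
Then $\E\bar J\le\varphi_0^*(x_0)+T(\eta+\kappa)+3\xi$ for every $\kappa$-supersolution $\varphi^*\in\C$.
\end{proposition}
\begin{proof}
Write $\langle\mu,\ell\rangle=\sum_\varphi\mu(\varphi)\ell(\varphi)$ and fix an iteration $k$. Let $\alpha_t(\varphi)$ be the coefficient of $\rho_t-\eta-\kappa$ in $\ell^k(\varphi)$. By Proposition~\ref{prop:quantile}(b), $0\le\alpha_t\le1$, and $\langle\mu^k,\alpha_t\rangle=p$.

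First, we bound the average loss from below. By Proposition~\ref{prop:quantile}(a) and \eqref{strict}, the candidates with $\varphi_0(x_0)<\tV_0(x_0)$ have weight at most $2pr(T-1)+p\le\xi/2$. All values lie in $[-1,1]$, so the $\mu^k$-average of $\varphi_0(x_0)$ is at least $\tV_0(x_0)-\xi$. Moreover $\sum_t\rho_t=C^k-\tV_0(x_0)$. Hence
\begin{equation}\label{avg}
\langle\mu^k,\ell^k\rangle\ge p\,\big(C^k-T(\eta+\kappa)-\xi\big).
\end{equation}

Second, we bound the loss of $\varphi^*$. The coefficient $\alpha_t(\varphi^*)$ is determined before the noise of stage $t$ is drawn. Given everything drawn until then, $\rho_t$ has mean $\B_t\tV_{t+1}(x_t)-\tV_t(x_t)$. If $\alpha_t(\varphi^*)>0$, this mean is at most $\eta+\kappa$ by Proposition~\ref{prop:quantile}(c). Hence
\begin{equation}\label{comp}
\E\,\ell^k(\varphi^*)\le p\,\varphi^*_0(x_0).
\end{equation}

Third, we compare the two. Since $|\rho_t-\eta-\kappa|\le4$, we have $|\ell^k|\le p+4\sum_t\alpha_t$. It follows that $|\ell^k|\le5T$ and $\langle\mu^k,|\ell^k|\rangle\le5Tp$, so $\langle\mu^k,(\ell^k)^2\rangle\le25T^2p$. As $\beta|\ell^k|\le1$ and $e^{-z}\le1-z+z^2$ for $|z|\le1$,
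\[
\ln\langle\mu^k,e^{-\beta\ell^k}\rangle\le-\beta\langle\mu^k,\ell^k\rangle+25\beta^2T^2p .
\]
The sum over $k$ of the left-hand sides is $\ln\langle\mu^1,e^{-\beta\sum_k\ell^k}\rangle$, which is at least $-H-\beta\sum_k\ell^k(\varphi^*)$. Therefore
\[
\sum_k\langle\mu^k,\ell^k\rangle\le\sum_k\ell^k(\varphi^*)+\frac H\beta+25\beta T^2pK\le\sum_k\ell^k(\varphi^*)+2\xi pK .
\]
Take expectations, use \eqref{avg}, \eqref{comp} and $\E C^k=\E J^k$, and divide by $pK$.
\end{proof}

\begin{theorem}[Small rank is sufficient]\label{thm:upper}
Let $0<\varepsilon\le1$, $\eta=\varepsilon/(60T)$ and $r=r_\eta(\F)$. The inputs of QTDP can be chosen, without any oracle call, so that it simulates
\[
K=O\big(r^2n^2\Lambda^2T^4\varepsilon^{-3}\big)
\]
trajectories and has the following guarantees.
\begin{enumerate}
\item[(i)] On every MSP, $\E\bar J\le\varphi_0(x_0)+\frac34\varepsilon$ for every $2\eta$-supersolution $\varphi$ with $\varphi_0\in\K_1$.
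\item[(ii)] On every MSP that is $\eta$-represented by $\F$, $\E\bar J\le V_0(x_0)+\varepsilon$ and $\E|\widehat v-V_0(x_0)|\le\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\G$ be the net of $\K_1$ given by Lemma~\ref{lem:net}, and let $\C=\G^T\times\{\psi\}$. Apply Proposition~\ref{prop:regret} with $H=1+T\ln|\G|$, $\kappa=14\eta$, $\xi=\varepsilon/8$ and the least admissible integer $K$.

A supersolution $\varphi$ as in (i) is within $6\eta$, at every stage, of some $\varphi^*\in\C$. This $\varphi^*$ is a $14\eta$-supersolution. Thus
\[
\E\bar J\le\varphi_0(x_0)+6\eta+15T\eta+3\xi\le\varphi_0(x_0)+\tfrac34\varepsilon .
\]

Under the hypothesis of (ii), such a $\varphi$ exists with $\varphi_0(x_0)\le V_0(x_0)+\eta$. Since $\bar J\ge V_0(x_0)$, we get $\E|\bar J-V_0(x_0)|\le\eta+\frac34\varepsilon$. The variables $C^k-J^k$ are martingale differences with variance at most $(T+1)^2$, so $\E|\widehat v-\bar J|\le(T+1)/\sqrt K\le\xi$. Finally $\eta+\frac34\varepsilon+\xi\le\varepsilon$.
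\end{proof}

Part (i) assumes nothing about the value functions. Up to $\varepsilon$, the returned policy is as good as any upper bound that TDP could certify with approximations in $\K_1$, whatever its trial points and its number of iterations.

\subsection{Lower bound for arbitrary trial points}

An algorithm free to choose its trial points may test many basic functions with one call, so hiding a single good state is not enough. We use instead the communication complexity of set disjointness \cite{KS,Raz}.
\begin{quote}
\emph{There is a universal constant $c_0>0$ such that two players with shared randomness, each holding a subset of $\{1,\dots,r\}$, must exchange at least $c_0r$ bits in the worst case to decide whether their sets meet, with error probability at most $1/3$ on every input.}
\end{quote}

\begin{theorem}[Small rank is necessary]\label{thm:lower}
Suppose that $\max b-\min b\le1/2$ for all $b\in\F$. Let $T\ge3$, $0<\varepsilon\le1/40$, $\eta=60\varepsilon/T$ and $r=r_\eta(\F)$. Consider a randomized algorithm that makes at most $Q$ exact calls and achieves $\E|\widehat v-V_0(x_0)|\le\varepsilon$ on every deterministic Lipschitz MSP that is $0$-represented by $\F$. Then
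\[
Q\ge\frac{c_0\,r}{\lceil\log_2r\rceil+1}.
\]
\end{theorem}
\begin{proof}
Take functions $g_j=b_j+\lambda_j$ and points $z_j$ satisfying \eqref{indep}. Put $v_j=g_j(z_j)$, and shift all the $g_j$ by a common constant so that $v_1=0$. For $\theta\in\R^r$, let $G_\theta=\min_j(g_j+\theta_j)\in\K$. By \eqref{indep},
\begin{equation}\label{cube}
G_\theta(z_j)=v_j+\theta_j\quad\text{for all }j,\qquad\text{whenever }\max\theta-\min\theta\le\eta .
\end{equation}
Like the $g_j$, the function $G_0$ varies by at most $1/2$ on $X$. As $G_0(z_1)=0$, we have $|G_0|\le1/2$.

We build problems with $\psi=G_0$, in which the controls are $j\in\{1,\dots,r\}$ and control $j$ always leads to $z_j$. There are two kinds of stages. Let $\theta$ be as in \eqref{cube}.
\begin{itemize}
\item A \emph{toll stage} with vector $a\in\{0,\eta/2\}^r$ has cost $g_j(x)-v_j+a_j$. Its Bellman operator maps $G_\theta$ to $G_{\theta+a}$.
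\item A \emph{reset stage} has cost $G_0(x)-v_j$. Its Bellman operator maps $G_\theta$ to $G_0+\min\theta$.
\end{itemize}
These costs are Lipschitz, and they lie in $[-1,1]$ because $\eta\le1/2$.

Given sets $A,A'\subset\{1,\dots,r\}$, let $a,a'\in\{0,\eta/2\}^r$ vanish exactly on $A$ and $A'$ respectively. Let $m=\lfloor T/3\rfloor$, so that $m\ge T/5$. The problem consists of $T-3m$ resets, followed by $m$ blocks, each made of a reset, a toll $a$ and a toll $a'$. Going backward through a block transforms the value function, up to a common additive constant, as follows:
\[
G_0\ \longmapsto\ G_{a'}\ \longmapsto\ G_{a+a'}\ \longmapsto\ G_0+\min_j(a_j+a'_j).
\]
So every $V_t$ equals some $G_\theta$ with $0\le\theta_j\le m\eta\le1/2$, and the problem is $0$-represented by $\F$. Moreover
\[
V_0(x_0)=G_0(x_0)+m\min_j(a_j+a'_j).
\]
The last term is $0$ if $A$ and $A'$ meet, and at least $m\eta/2\ge6\varepsilon$ otherwise. By Markov's inequality, comparing $\widehat v$ with $G_0(x_0)+3\varepsilon$ decides which case holds with error probability at most $1/3$.

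Two players holding $A$ and $A'$ can both simulate the algorithm with their shared randomness. A call at a reset stage needs no communication. At a toll stage, the player who knows the toll vector sends the least minimizing control $j$ and one bit for its toll. This determines the answer, whatever the state and the function submitted. The protocol uses at most $Q(\lceil\log_2r\rceil+1)$ bits, and the bound follows.
\end{proof}

Together, the two theorems give our main result. Let $\mathrm{Cost}(\F,T,\varepsilon)$ be the least number of exact calls with which some algorithm achieves $\E|\widehat v-V_0(x_0)|\le\varepsilon$ on all MSP of horizon $T$ that are $0$-represented by $\F$.

\begin{theorem}[The tropical rank characterizes the complexity]\label{thm:main}
There are universal constants $c,C>0$ such that the following holds. Let $\F$, $T$ and $\varepsilon$ be as in Theorem~\ref{thm:lower}, and set $r_-=r_{60\varepsilon/T}(\F)$ and $r_+=r_{\varepsilon/(60T)}(\F)$. Then
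\[
\frac{c\,r_-}{\ln(2r_-)}\ \le\ \mathrm{Cost}(\F,T,\varepsilon)\ \le\ C\,r_+^2\,\frac{n^2T^5}{\varepsilon^3}\,\ln^2\frac{(2+LD)T}{\varepsilon}.
\]
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper}(ii). A trajectory takes $T$ sampled calls, and an exact call can simulate a sampled one.
\end{proof}

Consider sets of basic functions indexed by the dimension $n$, with $\ln(2+LD)$ polynomial in $n$. Their cost is polynomial in $(n,T,1/\varepsilon)$ \emph{if and only if} $r_\eta$ is polynomial in $(n,1/\eta)$. In particular, exact expectations and free choice of trial points can help only polynomially over plain simulation.

\subsection{Sure bounds along the problem-child trajectory}

In this subsection only, the expectation in $\B_t$ may be replaced by any known risk measure, that is, any map of $(\mathcal B_t^w\phi(x))_w$ that preserves order and commutes with the addition of constants. The worst case and the conditional value-at-risk are examples. Proposition~\ref{prop:quantile} uses only these two properties, so it remains true.

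Given sequences $(\underline V_t)$ and $(\overline V_t)$, the problem-child trajectory \cite{ACT,BDZ} starts at $x_0$ and moves from $x_t$ as follows. For each $w$, compute the optimal next state $y^w$ in $\mathcal B_t^w\underline V_{t+1}(x_t)$. Then let $x_{t+1}$ be one of the $y^w$ that maximizes $\overline V_{t+1}-\underline V_{t+1}$. The control leading to $y^w$ is feasible in $\mathcal B_t^w\overline V_{t+1}(x_t)$, so
\begin{equation}\label{child}
\B_t\overline V_{t+1}(x_t)-\B_t\underline V_{t+1}(x_t)\le(\overline V_{t+1}-\underline V_{t+1})(x_{t+1}).
\end{equation}

\begin{theorem}[Deterministic version]\label{thm:child}
Let $0<\varepsilon\le1$, $\eta=\varepsilon/(60T)$ and $r=\max\big(r_\eta(\F),r_\eta(-\F)\big)$. Suppose that the elements of $\F$ take values in $[-1,1]$ and that each $V_t$, $t<T$, is within $\eta$ of an element of $\F$ itself. Then a deterministic algorithm computes $V_0(x_0)$ within $\varepsilon$ from $O(r^2n^2\Lambda^3T^2)$ problem-child trajectories, each using $2T$ exact calls.
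\end{theorem}
\begin{proof}
Let $\G$ be the net of $\F$ given by Lemma~\ref{lem:net}, and let $\C=\G^T\times\{\psi\}$. Some $\varphi^*\in\C$ is within $7\eta$ of the value functions. Hence $|\B_t\varphi^*_{t+1}-\varphi_t^*|\le14\eta$ for all $t<T$. Put $u^*=\varphi_0^*(x_0)$, $s=30T\eta$ and $p=1/(4rT)$.

We describe a test which, given $a\in\R$, proves either $u^*>a$ or $u^*\le a+s$. Start from
\[
\C^-=\{\varphi\in\C:\varphi_0(x_0)\le a\},\qquad\C^+=\{\varphi\in\C:\varphi_0(x_0)>a+s\}.
\]
While both sets are nonempty, let $(\underline V_t)$ be the output of Algorithm~\ref{alg:quantile} on $\C^-$ with uniform weights. Define $(\overline V_t)$ and its supporters from $\C^+$ in the same way, changing all signs before and after the algorithm. This is where $r_\eta(-\F)$ is used. Follow the problem-child trajectory of these two sequences.

We claim that at some time $t$,
\begin{equation}\label{violation}
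\B_t\underline V_{t+1}(x_t)>\underline V_t(x_t)+15\eta\qquad\text{or}\qquad\B_t\overline V_{t+1}(x_t)<\overline V_t(x_t)-15\eta .
\end{equation}
Otherwise, by \eqref{child}, the gap $(\overline V_t-\underline V_t)(x_t)$ drops by at most $30\eta$ per stage. This is impossible, since it exceeds $s$ at time $0$ and vanishes at time $T$.

In the first case of \eqref{violation}, delete from $\C^-$ the supporters of $\underline V_t$ at $x_t$. In the second, delete from $\C^+$ those of $\overline V_t$. By Proposition~\ref{prop:quantile}(c) and its mirror image, $\varphi^*$ is never deleted. By part (b), one of the two sets loses at least a fraction $p$ of its members. So one of them is empty after at most $2(1+p^{-1}\ln|\C|)$ trajectories. If it is $\C^-$, then $u^*>a$. If it is $\C^+$, then $u^*\le a+s$.

Given an interval $[l,h]$ containing $u^*$, the test with $a=(l+h-s)/2$ yields one of length $(h-l+s)/2$. Starting from $[-1,1]$, we reach length at most $s+\eta$ after $O(\Lambda)$ tests. The midpoint is then within $(s+\eta)/2+7\eta\le\varepsilon$ of $V_0(x_0)$.
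\end{proof}

If $\K$ is also stable under maxima, then $r_\eta(-\K)\le r_\eta(\K)$. Indeed, when $-g_1,\dots,-g_r$ are $\eta$-independent and $r\ge2$, so are the functions $\max_{j\ne i}g_j$, with the same points. In that case Theorem~\ref{thm:child} applies to $\K_1$ with $r=r_\eta(\F)$, and the characterization holds for deterministic algorithms too.

\section{Illustrations with tropical and linear approximations}\label{sec:examples}

\subsection{Ranks of some sets of basic functions}

Table~\ref{table} lists several families. The normalization in Theorem~\ref{thm:lower} can be met by scaling, since $r_{a\eta}(a\F)=r_\eta(\F)$ for $a>0$. We write $P(Y,s)$ for the largest number of points of a set $Y$ at mutual distances at least $s$.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|l|l|}
\hline
& Basic functions & Rank\\ \hline\hline
1 & $L\|x-a\|$, $a\in X$ & $r_\eta=P(X,\eta/L)$\\ \hline
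2 & $\frac12\|x-a\|^2$, $a\in X$, with $X$ the unit ball & $(2\eta)^{-n/2}\le r_\eta\le(1+\sqrt{2/\eta})^n$\\ \hline
3 & any $N$ functions & $r_\eta\le N$\\ \hline
4 & $\sigma(h_k(x))$, $k\le N$, with $\sigma:\R\to[0,1]$ nondecreasing & $r_\eta\le N(1+1/\eta)$\\ \hline
5 & $-\tau\ln\nu(\Phi(x))$, with $\nu$ a norm on $\R^d$ and $\Phi$ nowhere zero & $r_\eta\le d$ if $\eta>\tau\ln d$\\ \hline
6 & $\langle\theta,\Phi(x)\rangle$, $\|\theta\|\le1$, with $\|\Phi\|\le1$ & $P(\Phi(X),\sqrt{2\eta})\le r_\eta\le P(\Phi(X),\eta)$\\ \hline
\end{tabular}
\caption{Ranks. The maps $h_k:X\to\R$ and $\Phi:X\to\R^d$ and the number $\tau>0$ are fixed.}\label{table}
\end{table}

\begin{proposition}
The bounds of Table~\ref{table} hold.
\end{proposition}
\begin{proof}
For the upper bounds, let $(g_i)$ and $(z_i)$ satisfy \eqref{indep}, and put $v_i=g_i(z_i)$.

\emph{Row 1.} The upper bound follows from \eqref{pair}. For the lower bound, center the functions at $\eta/L$-separated points.

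\emph{Row 2.} Here \eqref{pair} reads $\langle a_i-a_j,z_i-z_j\rangle\ge2\eta$. So the points $z_i+a_i$ are $\sqrt{8\eta}$-separated in a ball of radius $2$. For the lower bound, center the functions at $\sqrt{2\eta}$-separated points. Comparing volumes gives both estimates.

\emph{Row 3.} By \eqref{pair}, no basic function is used twice.

\emph{Row 4.} We have $v_j\le g_i(z_j)\le v_i+1$, so all the $v_i$ lie in an interval of length $1$. If $g_i$ and $g_j$, $i\neq j$, use the same $h_k$ and $h_k(z_i)\le h_k(z_j)$, then $v_j\ge g_j(z_i)\ge v_i+\eta$. Each $k$ is thus used at most $1+1/\eta$ times.

\emph{Row 5.} Absorbing constants into the norms, write $g_i=-\tau\ln\nu_i(\Phi)$, and let $e_j=\Phi(z_j)/\nu_j(\Phi(z_j))$. Then $\nu_i(e_i)=1$, and $\nu_i(e_j)\le e^{-\eta/\tau}$ for $j\ne i$. Among $d+1$ vectors of $\R^d$, one is a linear combination of the others with coefficients in $[-1,1]$. This would give $1\le de^{-\eta/\tau}$.

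\emph{Row 6.} By \eqref{pair}, $\|\Phi(z_i)-\Phi(z_j)\|\ge\eta$. Conversely, the functions $g_i=\frac12\|\Phi(z_i)\|^2-\langle\Phi(z_i),\Phi\rangle$ satisfy $g_j(z_i)-g_i(z_i)=\frac12\|\Phi(z_i)-\Phi(z_j)\|^2$.
\end{proof}

Rows 1 and 2 are Euclidean versions of the $V$-shaped and $U$-shaped functions of \cite{ACT}. By Theorem~\ref{thm:lower}, no algorithm escapes the curse of dimensionality on their min-plus combinations. Rows 3 to 5 behave differently. For instance, suppose that each $V_t$ is close to $\min_{k\le N}\sigma_{t,k}(h_k(x))$, where the nondecreasing functions $\sigma_{t,k}$ are unknown and each term is $L$-Lipschitz. Then a number of trajectories polynomial in $N$, $n$, $T$, $1/\varepsilon$ and $\ln(2+LD)$ suffices. The logarithm matters, because the Lipschitz constants obtained in \cite{ACT} may grow geometrically with $T$.

\begin{example}[The price of validity]
Let $X=[0,1]$, $T=2$ and $\psi=0$, and let $L$ be a positive integer. At time $0$ the decision maker moves to any $y\in X$ at cost $-y/2$. At time $1$ she pays $\min(1,Ly)$. The optimal value is $0$. She knows that $V_1$ is nondecreasing and $L$-Lipschitz with values in $[0,1]$.

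Suppose that she always acts greedily for the largest lower approximation that is valid given her observations. Her first trial point is $1$. If her smallest trial point so far is $y\ge1/L$, that approximation is $x\mapsto\min(1,\max(0,1-L(y-x)))$, and her next trial point is $y-1/L$. So each of her first $L$ decisions costs at least $1/2$. At fixed accuracy, Theorem~\ref{thm:upper} needs only $O(\ln^2(2L))$ trajectories.
\end{example}

\subsection{Finitely many basic functions}\label{sec:finite}

When $\F=\{b_1,\dots,b_N\}$, with values in $[0,1]$, quantiles can be avoided. A min-plus projection, as suggested in the perspectives of \cite{ACT}, is enough, and it need only be carried out at visited states. Keep
\[
\tV_T=\psi,\qquad \tV_t=\min_i(b_i+\lambda_{t,i})\quad(t<T),
\]
starting from $\lambda_{t,i}=-2$. At each iteration, simulate the greedy policy using exact calls. Then, for all $t<T$ and $i$ simultaneously, set
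\[
\lambda_{t,i}\leftarrow\max\big(\lambda_{t,i},\ \B_t\tV_{t+1}(x_t)-b_i(x_t)\big).
\]
This update takes $O(NT)$ evaluations and comparisons. The analysis follows the residual accounting of \cite{EMGM,Lec}.

\begin{proposition}
After $K$ iterations, the average cost $\bar J$ of the greedy policies satisfies
\[
\E\bar J\le\varphi_0(x_0)+T\kappa+NT(3+T\kappa)/K
\]
for every $\kappa$-supersolution $\varphi$ with $\varphi_0\in\K_1$.
\end{proposition}
\begin{proof}
The functions $\bar\varphi_t=\varphi_t+(T-t)\kappa$ satisfy $\B_t\bar\varphi_{t+1}\le\bar\varphi_t$. Let $\bar\lambda_{t,i}=\max_X(\bar\varphi_t-b_i)$, which lies in $[-2,1+T\kappa]$. As $\bar\varphi_t\in\K$ for $t<T$, we have $\bar\varphi_t=\min_i(b_i+\bar\lambda_{t,i})$.

If $\lambda\le\bar\lambda$, then $\tV_t\le\bar\varphi_t$ for all $t$, so $\B_t\tV_{t+1}\le\bar\varphi_t$ and the update preserves $\lambda\le\bar\lambda$. This inequality therefore holds throughout. The cost of the greedy policy is
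\[
\tV_0(x_0)+\E\sum_{t<T}(\B_t\tV_{t+1}-\tV_t)(x_t),
\]
and the first term is at most $\bar\varphi_0(x_0)$. The residual at time $t$ is at most the increase of a coefficient $\lambda_{t,i}$ that is active at $x_t$. Over all iterations, these increases add up to at most $NT(3+T\kappa)$.
\end{proof}

\subsection{Linear approximations}

Thus any $N$ functions can be exploited through their min-plus combinations. Linear combinations behave very differently. Row 6 shows that their rank is a packing number of the feature set, but Theorem~\ref{thm:lower} does not apply to them, because a linear space is not stable under minima. We prove a separate lower bound for \emph{trajectory-following} algorithms. These call the oracle only at $x_0$ at time $0$, and only at previously returned states at later times.

The geometric decay of the signal in the proof is borrowed from Weisz, Amortila and Szepesv\'ari \cite{WAS}, who design their own features. Here the features are arbitrary.

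\begin{theorem}[Lower bound for every linear basis]\label{thm:linear}
Let $\Phi:X\to\R^d$ be Lipschitz with $\|\Phi\|\le1$. Let $T\ge2$, $0<s\le1$ and $m=\lfloor800\ln(2/s)\rfloor+1$. Let $R\ge1$ be an integer with $P(\Phi(X),s)\ge2(8R)^m$. There are $R+1$ deterministic Lipschitz MSP with the following properties.
\begin{enumerate}
\item[(i)] Each of their value functions is within $2^{-T}$ of some $\langle\theta,\Phi\rangle+\lambda$ with $\|\theta\|\le1$.
\item[(ii)] No trajectory-following algorithm with at most $R/4$ exact calls achieves $\E|\widehat v-V_0(x_0)|\le s/320$ on all of them.
\end{enumerate}
\end{theorem}
\begin{proof}
First, we find points $z_1,\dots,z_R\in X$ and functions $h_i=\langle\theta_i,\Phi\rangle+\lambda_i$ with
\begin{equation}\label{ortho}
\|\theta_i\|\le4/s,\qquad h_i(z_i)=-1,\qquad|h_i(z_j)|\le1/10\quad(j\ne i).
\end{equation}
We maintain an $s$-separated set $Y\subset\Phi(X)$ inside a ball of center $o$ and radius $\varrho$. Initially $Y$ is as large as possible and the ball is the unit ball. Let $E=\{u\in Y:\|u-o\|>\varrho/2\}$ and, for $u\in E$,
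\[
N(u)=\{y\in E:|\langle u-o,y-o\rangle|>\|u-o\|^2/10\}.
\]
\begin{itemize}
\item If $|E|\le|Y|/2$, replace $Y$ by $Y\setminus E$ and $\varrho$ by $\varrho/2$.
\item Otherwise, suppose that some $|N(u)|\ge|Y|/(4R)$. For one of the unit vectors $e=\pm(u-o)/\|u-o\|$, at least $|Y|/(8R)$ points satisfy $\langle e,y-o\rangle>\varrho/20$. They lie in the ball of center $o+\varrho e/20$ and radius $\varrho\sqrt{1-1/400}$. Keep these points and this ball.
\item In the remaining case, stop.
\end{itemize}
Each step divides $|Y|$ by at most $8R$ and multiplies $\varrho$ by at most $e^{-1/800}$. After $m$ steps we would have two $s$-separated points in a ball of radius less than $s/2$. So the process stops earlier, with $|Y|\ge2$ and hence $\varrho\ge s/2$. Lemma~\ref{lem:graph}, with unit weights and $p=|Y|/(4R)$, then gives $R$ points $u_i=\Phi(z_i)$ of $E$ with $u_j\notin N(u_i)$ for $j\ne i$. The functions $h_i=-\langle u_i-o,\Phi-o\rangle/\|u_i-o\|^2$ satisfy \eqref{ortho}.

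Second, we define problem $i\in\{0,\dots,R\}$ on $Z=\{z_1,\dots,z_R\}$. Let $a=s/40$ and $a_t=2^{1-t}a$. Control $k\in\{1,\dots,R\}$ always leads to $z_k$. The final cost and the costs at time $0$ vanish on $X$. At time $T-1$, every control costs $-a_{T-1}\mathbf 1\{j=i\}$ at $z_j$. For $1\le t\le T-2$,
\[
c_t(z_j,k)=\begin{cases}a_th_k(z_j)+a_{t+1}&\text{if }k\ne j,\\ a_{t+1}/2&\text{if }k=j\ne i,\\ -a_{t+1}&\text{if }k=j=i.\end{cases}
\]
In problem $0$, staying costs $0.5\,a_{t+1}$ and moving costs at least $0.8\,a_{t+1}$. By induction, each $V_t$ is constant on $Z$, with a value in $[0,a]$.

In problem $i\ge1$, suppose that $V_{t+1}(z_i)=-a_{t+1}$ and $|V_{t+1}(z_k)|\le a_{t+1}/10$ for $k\ne i$. This holds for $t+1=T-1$. For $t\ge1$, control $i$ at $z_j$ then yields the total $a_th_i(z_j)\le0.2\,a_{t+1}$, while every other control yields at least $0.4\,a_{t+1}$. So $V_t=a_th_i$ on $Z$, and the induction continues. Hence $V_0=-a$ in problem $i\ge1$, whereas $V_0\ge0$ in problem $0$.

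Third, we extend the costs to $X$. At time $T-1$, take any Lipschitz extension with values in $[-a_{T-1},0]$, so that $|V_{T-1}|\le2^{-T}$. For $1\le t\le T-2$, let $\widehat V_t$ be $a_th_i$ if $i\ge1$, and the constant found above if $i=0$. On $Z$, the function $c_t(\cdot,k)+V_{t+1}(z_k)-\widehat V_t$ takes values in $[0,3a]$, and its minimum over $k$ is zero. Extend it to a Lipschitz function $A_t(\cdot,k):X\to[0,3a]$, and set
\[
c_t(x,k)=\widehat V_t(x)-V_{t+1}(z_k)+A_t(x,k)-\min_lA_t(x,l).
\]
These costs agree with the previous ones on $Z$ and give $V_t=\widehat V_t$ on $X$. Since $\|a_t\theta_i\|\le1/10$, they lie in $[-1,1]$, and (i) holds.

Finally, suppose that an algorithm as in (ii) exists. On problem $0$ it returns $\widehat v>-a/2$ with probability at least $3/4$, by Markov's inequality. For some $i\ge1$, it makes a call at $z_i$ at a positive time with probability at most $1/4$. Problems $0$ and $i$ answer all its other calls identically. So on problem $i$ it returns $\widehat v>-a/2$ with probability at least $1/2$. Its expected error there is at least $a/4>s/320$, a contradiction.
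\end{proof}

In particular, if $\Phi(X)$ contains $s^{-k}$ points at mutual distances at least $s\le1/2$, then $e^{\Omega(k)}$ calls are needed, although the approximation error is exponentially small in $T$. The restriction to trajectory-following algorithms cannot simply be dropped, in view of the core-state method of \cite{SS}.

\section*{Conclusion}
\begin{itemize}
\item Min-plus combinations of basic functions allow an MSP to be solved with polynomially many one-stage problems exactly when their \emph{tropical rank with margin} is polynomial.
\item In that case \emph{simulated trajectories} suffice, once valid lower approximations are replaced by \emph{quantiles}.
\item When the max-plus rank is also small, the \emph{problem-child trajectory} gives sure bounds, including for risk-averse problems.
\item On general Lipschitz MSP, \emph{linear} combinations leave trajectory-following algorithms with a cost exponential in the intrinsic dimension of the feature set.
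\end{itemize}

\section*{Perspectives}
\begin{itemize}
\item Decide whether the dependence on the rank in Theorem~\ref{thm:main} is linear or quadratic.
\item Find infinite sets of basic functions for which the quantiles can be maintained in polynomial time.
\item Determine the complexity of linear approximations up to polynomial factors.
\end{itemize}

\appendix
\section{QTDP for Markov decision processes with unknown dynamics}

Consider an episodic Markov decision process with finite state and action sets, decision times $1,\dots,T-1$, and costs and optimal value in $[-1,1]$. It is an MSP on the set $X$ of state-action pairs, with $\psi=0$. The noise determines the cost of the current pair and the next state $s'$, and the control is the next action. At time $0$ there is no cost, and the noise draws the initial state. Then $V_0$ is constant, and $V_1,\dots,V_{T-1}$ are the optimal action-value functions.

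A sampled call along a trajectory amounts to taking one step in the environment and minimizing $\tV_{t+1}(s',\cdot)$. So QTDP needs neither a model nor the ability to restart from an intermediate state.

\begin{corollary}
Let $\mathcal Q$ be a finite set of sequences $(\varphi_1,\dots,\varphi_{T-1})$ of functions from $X$ to $[-1,1]$, one of which is within $\delta$ of the optimal action-value functions. Let $r$ be the rank with margin $\eta$ of the set of all their components. Suppose that $\eta+2\delta\le1$ and $0<\xi\le1$. After
\[
\big\lceil100\,r\,T^3\xi^{-3}\ln\big(|\mathcal Q|(2+2/\eta)\big)\big\rceil
\]
episodes, QTDP returns a policy whose expected suboptimality is at most $\eta+T(\eta+2\delta)+3\xi$.
\end{corollary}
\begin{proof}
Form candidates by adjoining to each sequence a constant $\varphi_0$ from a grid of $[-1,1]$ that contains both endpoints, has step at most $\eta$, and has at most $2+2/\eta$ points. One candidate is a $2\delta$-supersolution with $V_0\le\varphi_0\le V_0+\eta$. Apply Proposition~\ref{prop:regret} with $\kappa=2\delta$.
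\end{proof}

\end{document}
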